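# Worst-Case Sample Size Thresholds for Likelihood Refitting of Sparse Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many estimators of one or several graphical models first select the edges and then refit the precision matrix by Gaussian maximum likelihood. We determine how many observations the refit needs when the graph is correct. The setting is the worst case over graphs with $p$ nodes and maximum degree $d$, and over precision matrices with eigenvalues in $[1/\kappa,\kappa]$. Here $\kappa>1$ is fixed and $d$ exceeds a constant depending on $\kappa$. For Gaussian data, the threshold for spectral norm consistency is $n=d\,p^{1/2-\Theta(1/\log d)}$, and the threshold for root-$n$ inference on a single entry is its square. For sub-Gaussian data and fixed $d$, the consistency threshold rises to $p^{1-\Theta(1/\log d)}$. In that case the lower bound holds for *every* estimator that sees the observations only through their Gaussian likelihoods on the graph, so no penalty, prior or bias correction of this kind removes it. Nodewise regression needs only order $\log p$ observations for fixed $d$. The lower bounds come from a family of graphs on which the likelihood equations amplify small errors geometrically.

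**Keywords:** Gaussian graphical model, covariance selection, maximum likelihood refitting, consistency, bias amplification

## 1. Introduction

A Gaussian graphical model describes a vector $X\sim\mathcal N(0,\Sigma_0)$ in $\mathbb R^p$ through the zeros of its precision matrix $\Omega_0=\Sigma_0^{-1}$. When the graph is given, the standard estimator of $\Omega_0$ is the constrained maximum likelihood estimator of Dempster (1972). When it is unknown, a common strategy is to select it by penalized regressions and then apply the same estimator as a *refit* (Zhou et al., 2011).

Ma and Michailidis (2016) developed this strategy for $K$ related models. Their Joint Structural Estimation Method (JSEM) pools the models to select the edges, and then refits each model on its own $n$ observations. The two steps have very different guarantees. The selection theory depends on the sizes of the neighborhoods and on $\log p$. The analysis of the refit, in their Appendix A, requires $n$ to exceed the *total* number of edges. Yet the method is meant for $n\ll p$, and their experiments include $p=1000$ with $n=100$. This raises a basic question: once pooling has delivered the right graph, is the refit accurate?

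Existing results do not answer it. Under eigenvalue conditions alone, the analyses of Rothman et al. (2008), Lam and Fan (2009) and Zhou et al. (2011) also need $n$ to exceed the number of non-negligible edges. Ravikumar et al. (2011), Fan et al. (2014) and Loh and Wainwright (2017) reach sample sizes logarithmic in $p$, but their constants depend on the $\ell_\infty$ operator norm of the inverse Fisher information. Work on existence (Uhler, 2012; Gross and Sullivant, 2018) shows that the refit is almost surely well defined for Gaussian data once $n$ exceeds the maximum degree, without addressing accuracy. Inconsistency results such as that of Heinävaara et al. (2016) concern edge selection by $\ell_1$ penalties.

We show that the answer is negative in general, and we locate the threshold. All statements below assume a correct graph of maximum degree at most $d$ and eigenvalues in $[1/\kappa,\kappa]$. Constants depend on $\kappa$, and the lower bounds require $d\ge d_0(\kappa)$.

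- First, for Gaussian data the refit is consistent in spectral norm on every graph once $n\gg d\,p^{1/2-c/\log d}$. To our knowledge, this is the first guarantee for arbitrary graphs that allows $n\ll p$ under eigenvalue conditions alone.
- Second, this is sharp up to the constant in the exponent. For a large fixed degree the refit can need almost $\sqrt p$ observations, although both the graph and the parameters can be learned from order $\log p$ observations by other means.
- Third, for sub-Gaussian data and a large fixed degree, almost $p$ observations are needed by every procedure based on the Gaussian likelihood on the graph. In this class the classical requirement that $n$ exceed the number of edges is nearly necessary.

The failure resembles the example of Neyman and Scott (1948), in that many biases of order $1/n$ accumulate. Here it occurs although each parameter is determined by the covariance of at most $d+1$ variables. The third result is related in spirit to Bresler et al. (2014) and Montanari (2015), who showed that reduction to sufficient statistics can make estimation computationally hard. Our obstruction is statistical.

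Several tools are borrowed. The weighted estimate in Appendix A follows Combes and Thomas (1973); see Demko et al. (1984) and Shin et al. (2022) for related decay bounds. Fluctuations are controlled with results of Pisier (1986) and Bandeira and van Handel (2016). Our construction iterates the known fact that a mask with $d$ entries per row can enlarge a spectral norm by order $\sqrt d$ (Davidson and Donsig, 2007).

Section 2 defines the estimators and the unfavorable graphs. Section 3 states the theorems, Section 4 applies them to joint estimation, and Section 5 discusses their limits. Proofs are in the appendices.

## 2. The Refitting Step and an Unfavorable Graph

Let $G$ be a graph on $\{1,\dots,p\}$ with degrees at most $d$, where $d\ge2$. Let $N_i$ consist of node $i$ and its neighbors. The operator $P_G$ sets the $(i,j)$ entry of a matrix to zero when $j\notin N_i$. Write $\mathcal S_G$ for the symmetric matrices fixed by $P_G$, and $\mathcal S_G^+$ for the positive definite ones among them. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $A_{\mathsf B}$ is the principal submatrix of $A$ on a set $\mathsf B$.

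### 2.1 Maximum Likelihood Refitting

Let $x_1,\dots,x_n$ be independent, identically distributed, mean zero observations with covariance $\Sigma_0$. They form the rows of $\mathbf X$, and $S=\mathbf X^T\mathbf X/n$. The refit is

$$\hat\Omega=\operatorname*{argmin}_{\Omega\in\mathcal S_G^+}\{\operatorname{tr}(S\Omega)-\log\det\Omega\}.\tag{1}$$

If the minimum is not attained, we regard the error as infinite.

We call an estimator *likelihood-based* if it is a possibly randomized function of $G$ and the $n$ functions $\Omega\mapsto\log\det\Omega-x_m^T\Omega x_m$ on $\mathcal S_G^+$. Equivalently, it depends on the data only through the matrices $P_G(x_mx_m^T)$. This covers (1), its penalized versions, and Bayes estimators for any prior on $\mathcal S_G^+$. It also covers jackknife and bootstrap corrections of these, and tuning by cross-validated likelihood.

Our benchmark is the *nodewise refit* (Wiesel and Hero, 2012; Meng et al., 2014). Its $i$-th column is $(S_{N_i})^{-1}e_i$, padded with zeros. Unlike (1), it uses sample covariances between nodes at distance two.

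### 2.2 An Illustrative Example

Let $q$ be an odd prime and $\chi$ the quadratic character of $\mathbb F_q$, with $\chi(0)=0$. A *block* of order $q$ consists of a *parent couple* $(a,a')$ and $3q$ further nodes $b_i,b_i',w_i$, for $i\in\mathbb F_q$. The pairs $(b_i,b_i')$ are its *child couples*. The pairs $(b_i,w_j)$ with $\chi(j-i)=1$ are its *cross pairs*. Define a symmetric matrix $J$ by

$$J_{ab_i}=J_{a'w_j}=q^{-1/2},\qquad J_{b_i'w_j}=\chi(j-i)\,q^{-1/2},\tag{2}$$

with all other entries zero. The Paley matrix $(\chi(j-i))_{i,j}$ has norm $\sqrt q$, so $\|J\|$ is bounded uniformly in $q$.

The following first-order calculation motivates the construction and is not used in the proofs. Join all pairs of nodes except the child couples and the cross pairs, and let $\Omega_0=I+\tau J$ with $\tau$ small. Perturb the covariance by a matrix $Y$ that equals $y$ on the child couples, $z$ on the cross pairs, and zero elsewhere. The precision matrix moves by $-\Omega_0Y\Omega_0$. It must stay zero on the cross pairs, which forces $z=-\tau y/\sqrt q$. Its $(a,a')$ entry then moves by

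$$-\tau^2(q-1)z/2\approx\tau^3\sqrt q\,y/2 .$$

Thus an error shared by the $q$ children reaches the parent multiplied by order $\sqrt q$.

### 2.3 The General Case

We arrange blocks in a tree. Fix odd primes $q_1,\dots,q_h$, none larger than $q_h$, and an integer $M\ge1$ with $7q_h+M\le d$.

1. Start from a *root couple*, of level $0$. For $\ell=1,\dots,h$, make each couple of level $\ell-1$ the parent of a new block of order $q_\ell$. This block and its child couples have level $\ell$.
2. Join any two nodes in a common block, unless they form a cross pair or a couple of positive level. In particular, the root couple is an edge.
3. For each couple of level $h$, add a node, called a *tip*, joined to both members. The three nodes form a *triple*.
4. For each block of level $h$, add a clique $Z$ of $M$ nodes joined to every node of that block.

The resulting graph $G$ has degrees at most $d$ and at most $d\,q_1\cdots q_{h-1}$ nodes. Define $J$ by (2) in every block, and put $J_{vb}=J_{vb'}=1$ when $v$ is the tip of $(b,b')$. With $A_G$ the adjacency matrix, set

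$$\Omega_0=I+\tau J+\eta A_G,\qquad \tau=\tfrac1{10}\min\{1-\kappa^{-1},\tfrac14\},\qquad \eta=\tau r/d,\tag{3}$$

where $r\le1/4$ is a small constant fixed in Lemma B.1. The cliques and tips create a bias of order $M/n$ at level $h$, and the blocks carry it to the root. The term $\eta A_G$ makes $G$ the exact graph of $\Omega_0$.

## 3. Theoretical Results

Fix $\kappa>1$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$. We use the following assumptions.

**(A1)** $\Omega_0\in\mathcal S_G$, and its eigenvalues lie in $[1/\kappa,\kappa]$.

**(A2)** The observations are Gaussian.

**(A3)** The observations satisfy $\mathbb E\exp\langle\theta,x_1\rangle\le\exp(2\kappa\|\theta\|^2)$ for all $\theta\in\mathbb R^p$.

Under (A1), assumption (A2) implies (A3). For $t\ge1$ put

$$\epsilon_n(t)=\sqrt{(d+\log p+t)/n}.$$

Under (A1) and (A3), if $\epsilon_n(t)\le c$, the nodewise refit has spectral error at most $C\sqrt d\,\epsilon_n(t)$ with probability at least $1-e^{-t}$. The short argument is recalled in Appendix C.

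### 3.1 Estimation Consistency

The refit (1) is governed by how fast neighborhoods grow. With $\gamma=1/(12\kappa^4)$, define the *effective volume*

$$V=V(G)=\max_o\sum_{i=1}^p e^{-2\gamma\,\mathrm{dist}(o,i)}.$$

A ball of radius $k$ has at most $d^{2k}$ nodes, so the $m$-th largest term of the sum is at most $m^{-\gamma/\log d}$. Hence

$$1\le V\le 2p^{1-\gamma/\log d}.\tag{4}$$

**Theorem 1** *Let (A1) and (A2) hold.*

1. *If $t\ge1$ and $n\ge C(d\sqrt V+\log p+t)$, then with probability at least $1-2e^{-t}$,*
$$\|\hat\Omega-\Omega_0\|\le C\Big\{\epsilon_n(t)+\frac{d\sqrt V}{n}\Big\}.\tag{5}$$
2. *For $j\in N_i$, let $\sigma_{ij}^2$ be the Cramér–Rao variance of $\omega_{0,ij}$ for one observation in the model $\mathcal S_G^+$. Along any sequence of problems with $(d^2V+\log p)/n\to0$,*
$$\sqrt n\,(\hat\omega_{ij}-\omega_{0,ij})/\sigma_{ij}\ \Rightarrow\ \mathcal N(0,1).$$

The proof is in Appendix A. The two terms in (5) are fluctuation and bias. On a lattice of fixed dimension $V$ is bounded, and $n\gg\log p$ gives consistency. On an arbitrary graph, (4) shows that $n\gg d\,p^{1/2-c/\log d}$ suffices. Earlier results under (A1) need $n\gg dp\log p$ when the graph is $d$-regular.

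### 3.2 Inconsistency Below the Threshold

The bias term in (5) is nearly attained.

**Theorem 2** *There are constants $d_0$ and $C_0$, depending only on $\kappa$, with the following property. Let $d_0\le d<p$ and put*
$$L=p^{1/2-C_0/\log d}.$$
*There exist a graph $G$ on $p$ nodes with degrees at most $d$, an edge $(a,a')$, and a matrix $\Omega_0$ satisfying (A1) with $|\omega_{0,ij}|\ge c/d$ on every edge, such that the following hold under (A2) for all $t\ge1$.*

1. *If $n\ge C(d+\log p+t)$, then with probability at least $1-2e^{-t}$,*
$$\|\hat\Omega-\Omega_0\|\ge c\min\Big\{1,\frac{dL}{n}\Big\}-C\epsilon_n(t).\tag{6}$$
2. *If $n\ge C(d\sqrt p+t)$, then with probability at least $1-3e^{-t}$,*
$$|\hat\omega_{aa'}-\omega_{0,aa'}|\ge c\,\frac{dL}{n}-C\sqrt{t/n}.\tag{7}$$

The proof is in Appendix B. We may enlarge $d_0$ so that $L\ge p^{1/3}$, which makes the ranges below nonempty as $p\to\infty$.

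By (6), the refit is inconsistent whenever $d+\log p\ll n\le dL$. Together with Theorem 1, this places the worst-case threshold at

$$n=d\,p^{1/2-\Theta(1/\log d)}.$$

If $d\ge p^\alpha$ for a fixed $\alpha>0$, the two bounds agree up to constants and the threshold is $d\sqrt p$. If $d$ is fixed, some individual entry has an error bounded away from zero, because each row has at most $d+1$ nonzero entries. Since $\kappa$ may be close to one, poor conditioning plays no role.

By (7), $\sqrt n\,|\hat\omega_{aa'}-\omega_{0,aa'}|\to\infty$ in probability when $d\sqrt p\ll n\ll d^2L^2$. In this range the refit is consistent, but any interval of length $O_P(n^{-1/2})$ around $\hat\omega_{aa'}$ has coverage tending to zero. So the condition for asymptotic normality in Theorem 1 is sharp in the same sense.

### 3.3 Arbitrary Likelihood-Based Refits

One might hope to repair (1) by a penalty, a prior or a bias correction. For exactly Gaussian data some repair exists. Indeed, $P_GS$ is sufficient, so a randomized function of it can reproduce the law of the nodewise refit. The next theorem shows that no likelihood-based repair extends to sub-Gaussian data.

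**Theorem 3**

1. *Let (A1) and (A3) hold. If $t\ge1$ and $n\ge CV(d+\log p+t)$, then with probability at least $1-e^{-t}$,*
$$\|\hat\Omega-\Omega_0\|\le C\sqrt V\,\epsilon_n(t).$$
2. *Let $d\ge d_0$ and $0<\varepsilon\le1/2$. There is $\delta=\delta(\kappa,d,\varepsilon)>0$ such that the following holds for every $p>d$, with $G$ and $L$ as in Theorem 2. There are two laws satisfying (A1) and (A3), each a Gaussian law contaminated with probability $\varepsilon$, whose precision matrices have graph exactly $G$. For some entry $(i,j)$, every $n$, and every likelihood-based estimator $\check\Omega$, at least one of the two laws gives*
$$\mathbb P\big(|\check\omega_{ij}-\omega_{ij}|\ge\delta\big)\ge\frac12\Big(1-\frac{\sqrt n}{L}\Big),\tag{8}$$
*where $\omega_{ij}$ is the entry of the precision matrix of that law.*

The proof is in Appendix C. For fixed $d\ge d_0$, the best worst-case sample size among likelihood-based estimators is therefore $p^{1-\Theta(1/\log d)}$. The plain refit attains this order, up to the constant in the exponent.

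This is not a failure of identifiability, since $P_G\Sigma_0$ determines $\Omega_0$. The second moments on the edges identify the model, but using them alone can cost almost $p$ observations. Adding the moments at distance two reduces the cost to order $\log p$.

## 4. Application to Joint Estimation

Consider $K$ Gaussian models with graphs $G^1,\dots,G^K$ and $n$ observations each. A first step selects the graphs jointly, and a second applies (1) to each model, as in JSEM.

**Corollary 4** *Suppose that every model satisfies (A1) with degrees at most $d$, and that the first step returns all the true graphs with probability at least $1-\alpha$. Let $V=\max_kV(G^k)$ and $t\ge1$. If $n\ge C\{d\sqrt V+\log(pK)+t\}$, then with probability at least $1-\alpha-2e^{-t}$,*
$$\max_k\|\hat\Omega^k-\Omega_0^k\|\le C\Big\{\epsilon_n(t+\log K)+\frac{d\sqrt V}{n}\Big\}.$$
*If one model is that of Theorem 2 and $n\ge C(d+\log p+t)$, then its refit satisfies (6) with probability at least $1-\alpha-2e^{-t}$, whatever the value of $K$.*

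**Proof** When selection is correct, the refits equal those on the true graphs. Apply Theorem 1 with $t+\log K$ and a union bound, or apply Theorem 2. ■

Theorem 2 of Ma and Michailidis (2016) gives conditions for correct selection by JSEM. We do not claim that our example meets their irrepresentability condition. Its edges have strength at least $c/d$, however, so for fixed $d$ its graph can be recovered from order $\log p$ observations (Misra et al., 2020). A two-step method can thus find the exact graph and still estimate its weights inconsistently.

JSEM refits standardized data, which gives $\operatorname{diag}(S)^{1/2}\hat\Omega\operatorname{diag}(S)^{1/2}$. With high probability $\operatorname{diag}(S)$ has error at most $C\epsilon_n(t)$, so the spectral norm bounds carry over to the inverse correlation matrix with other constants. Centering Gaussian data replaces $n$ by $n-1$.

## 5. Discussion

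Sparsity and bounded eigenvalues do not make likelihood refitting reliable at logarithmic sample sizes. The effective volume gives a sufficient condition, and it can be computed from the selected graph and $\kappa$. When it is large, the nodewise refit has the stronger guarantee.

The results have several limits. The constants multiplying $1/\log d$ in the upper and lower bounds differ. Our $d_0$ is large, and we prove no lower bound for small degrees or for typical graphs. The laws in Theorem 3 have atoms, and only their precision matrices, not their conditional independences, are asserted to follow $G$. Whether that theorem holds for sub-Gaussian Markov random fields remains open.

## Appendix A. Proof of Theorem 1

We first prove a deterministic stability bound, then control the fluctuations, and finally bound the bias.

Let $r\in(0,1/(4\kappa)]$ be any constant depending only on $\kappa$, and set
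$$\mathcal K=\{\Omega\in\mathcal S_G:\|\Omega-\Omega_0\|\le r\}.$$
Matrices in $\mathcal K$ have eigenvalues in $[1/(2\kappa),2\kappa]$. For $A\in\mathcal S_G$ define
$$\Phi(A)=\operatorname*{argmin}_{\Omega\in\mathcal K}\big[\operatorname{tr}\{(\Sigma_0+A)\Omega\}-\log\det\Omega\big].$$
The objective is $(2\kappa)^{-2}$-strongly convex on $\mathcal K$, so $\Phi$ is $4\kappa^2$-Lipschitz in Frobenius norm. Also $\Phi(0)=\Omega_0$. If $\|\Phi(A)-\Omega_0\|<r$, then $\Phi(A)$ minimizes the objective over all of $\mathcal S_G^+$, and
$$P_G\{\Phi(A)^{-1}-\Sigma_0\}=A.\tag{9}$$

### A.1 Stability

Write $|A|_{\rm row}$ for the largest Euclidean norm of a row of $A$. Note that $|P_GA|_{\rm row}\le\|A\|$.

**Lemma A.1** *For every $\Omega\in\mathcal K$, we have $\|\Omega-\Omega_0\|\le C\sqrt V\,|P_G(\Omega^{-1}-\Sigma_0)|_{\rm row}$.*

**Proof** We may assume that $G$ is connected. Put $D=\Omega-\Omega_0$ and $\Sigma=\Omega^{-1}$. Fix a node $o$ and let $W=\operatorname{diag}(e^{-\gamma\,\mathrm{dist}(o,i)})$.

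Group the nodes by distance from $o$. Then $\Omega_0$ is block tridiagonal, and each of its two off-diagonal bands has norm at most $\kappa$. Conjugation by $W$ multiplies these bands by $e^{\pm\gamma}$, so $\|W\Omega_0W^{-1}-\Omega_0\|\le3\gamma\kappa$. Inverting gives
$$\|W\Sigma_0W^{-1}-\Sigma_0\|\le6\gamma\kappa^3=1/(2\kappa).$$
Hence the symmetric part of $W\Sigma_0W^{-1}$ is at least $I/(2\kappa)$. Since $\Sigma_0-\Sigma=\Sigma_0D\Sigma$,
$$\langle W^2D,\Sigma_0-\Sigma\rangle=\operatorname{tr}\{(WD)^T(W\Sigma_0W^{-1})(WD)\Sigma\}\ge\frac{\|WD\|_F^2}{4\kappa^2}.$$
The matrix $W^2D$ is fixed by $P_G$, so the left side is at most $\|WD\|_F\sqrt V\,|P_G(\Sigma-\Sigma_0)|_{\rm row}$. Therefore, for every $o$,
$$\sum_{j\in N_o}\|D_{j\cdot}\|^2\le e^{2\gamma}\|WD\|_F^2\le CV\,|P_G(\Sigma-\Sigma_0)|_{\rm row}^2 .$$
Finally, for any vector $x$, the Cauchy–Schwarz inequality gives
$$\|Dx\|^2\le\sum_j\|D_{j\cdot}\|^2\sum_{o\in N_j}x_o^2=\sum_ox_o^2\sum_{j\in N_o}\|D_{j\cdot}\|^2 .\qquad■$$

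### A.2 Fluctuations

Let $\Xi,\Xi'$ be independent standard Gaussian vectors. We use three known facts.

- For a real $\lambda$-Lipschitz function $f$, we have $\operatorname{Var}f(\Xi)\le\mathbb E\|\nabla f(\Xi)\|^2$ and $\mathbb Ee^{f(\Xi)-\mathbb Ef(\Xi)}\le e^{\lambda^2/2}$. Hence $\mathbb P\{f(\Xi)-\mathbb Ef(\Xi)>\lambda\sqrt{2t}\}\le e^{-t}$.
- For a Lipschitz map $F$ into a finite-dimensional normed space, $\mathbb E\|F(\Xi)-\mathbb EF(\Xi)\|\le\frac\pi2\mathbb E\|F'(\Xi)\Xi'\|$ (Pisier, 1986).
- A standard Gaussian element of $(\mathcal S_G,\|\cdot\|_F)$ has expected spectral norm at most $C\sqrt{d+\log p}$ (Bandeira and van Handel, 2016, Theorem 1.1).

Assume from now on that $n\ge C(d+\log p)$. Let $\mathcal A$ be the closed convex set of $n\times p$ matrices in which the columns indexed by $N_i$ form a matrix of norm at most $3\sqrt{\kappa n}$, for every $i$. The usual bound on the norm of a Gaussian matrix gives $\mathbb P(\mathbf X\notin\mathcal A)\le pe^{-n/2}$.

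Let $\tilde{\mathbf X}$ be the Euclidean projection of $\mathbf X$ onto $\mathcal A$. For $s\in[0,1]$ define
$$\Omega(s)=\Phi\big(sP_G(\tilde{\mathbf X}^T\tilde{\mathbf X}/n-\Sigma_0)\big),\qquad\Sigma(s)=\Omega(s)^{-1},\qquad\bar\Omega(s)=\mathbb E\,\Omega(s).$$

**Lemma A.2** *In Frobenius norm, $\Omega(s)$ and $\Sigma(s)$ are $Cn^{-1/2}$-Lipschitz functions of the standard Gaussian matrix $\mathbf X\Omega_0^{1/2}$. Moreover, $\Delta=\Omega(s)-\bar\Omega(s)$ satisfies*
$$\mathbb P\{\|\Delta\|>C\epsilon_n(t)\}\le e^{-t},\qquad\|\mathbb E\Delta^2\|\le Cd/n.\tag{10}$$

**Proof** For $\mathbf U\in\mathcal A$ and any $\mathbf H$, the $i$-th column of $P_G(\mathbf U^T\mathbf H)$ has norm at most $3\sqrt{\kappa n}$ times that of the $i$-th column of $\mathbf H$. So $\mathbf U\mapsto P_G(\mathbf U^T\mathbf U)/n$ is $Cn^{-1/2}$-Lipschitz on $\mathcal A$. The projection, the map $\Phi$, and inversion on $\mathcal K$ are $C$-Lipschitz. This proves the first claim.

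Write $\Omega(s)=F(\Xi)$. Given $\Xi$, the matrix $F'(\Xi)\Xi'$ is a centered Gaussian element of $\mathcal S_G$ with covariance at most $C/n$ times the identity. Adding an independent Gaussian element makes the covariance equal to this bound and, by Jensen's inequality, does not decrease the expected norm. The second and third facts give $\mathbb E\|\Delta\|\le C\sqrt{(d+\log p)/n}$, and the first gives the tail bound.

Finally, for a unit vector $x$,
$$x^T(\mathbb E\Delta^2)x=\sum_i\operatorname{Var}\Big(\sum_{j\in N_i}\Delta_{ij}x_j\Big)\le\frac Cn\sum_i\sum_{j\in N_i}x_j^2\le\frac{Cd}n.\qquad■$$

### A.3 Bias

Let $\Gamma$ be a random symmetric matrix with eigenvalues in $[c,C]$, with mean $\bar\Gamma$ and $\Delta=\Gamma-\bar\Gamma$. The identity
$$\Gamma^{-1}=\bar\Gamma^{-1}-\bar\Gamma^{-1}\Delta\bar\Gamma^{-1}+\bar\Gamma^{-1}\Delta\Gamma^{-1}\Delta\bar\Gamma^{-1}$$
gives
$$\|\mathbb E\Gamma^{-1}-\bar\Gamma^{-1}\|\le C\|\mathbb E\Delta^2\|.\tag{11}$$

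Call $s$ *good* if $\|\bar\Omega(s)-\Omega_0\|\le r/2$. For good $s$, (10) shows that the event
$$\mathcal E_s=\{\mathbf X\in\mathcal A,\ \|\Omega(s)-\Omega_0\|<r\}$$
has probability at least $1-e^{-cn}$. By (9), the matrix $P_G\{\Sigma(s)-\Sigma_0-s(S-\Sigma_0)\}$ vanishes on $\mathcal E_s$. Its entries have bounded second moments, and $\mathbb ES=\Sigma_0$. The Cauchy–Schwarz inequality therefore gives
$$\|P_G\{\mathbb E\Sigma(s)-\Sigma_0\}\|_F\le Cpe^{-cn/2}\le1/n.\tag{12}$$
By (10), (11) and (12), $|P_G\{\bar\Omega(s)^{-1}-\Sigma_0\}|_{\rm row}\le Cd/n$. Lemma A.1 now shows that every good $s$ satisfies
$$\|\bar\Omega(s)-\Omega_0\|\le Cd\sqrt V/n.\tag{13}$$

**Proof of Theorem 1.** Under the condition of part 1, the right side of (13) is at most $r/4$. The continuous function $s\mapsto\|\bar\Omega(s)-\Omega_0\|$ starts at zero and takes no value in $(r/4,r/2]$. Hence $s=1$ is good. By (10) and (13), with probability at least $1-2e^{-t}$ the event $\mathcal E_1$ holds and $\Omega(1)$ satisfies the bound (5). On $\mathcal E_1$ we have $\Omega(1)=\hat\Omega$, which proves part 1.

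For part 2, let $U\in\mathcal S_G$ solve $P_G(\Sigma_0U\Sigma_0)=(e_ie_j^T+e_je_i^T)/2$. Then $c\le\|U\|_F\le C$ and $\sigma_{ij}^2=2\operatorname{tr}(U\Sigma_0U\Sigma_0)=\operatorname{Var}(x_1^TUx_1)$. On $\mathcal K$ define
$$R(\Omega)=\omega_{ij}-\omega_{0,ij}+\langle U,\Omega^{-1}-\Sigma_0\rangle .$$
By (12) and (13), $|\mathbb ER(\Omega(1))|\le Cd\sqrt V/n=o(n^{-1/2})$.

The gradient of $R$ in $\mathcal S_G$ is $P_G(\Sigma_0U\Sigma_0-\Omega^{-1}U\Omega^{-1})$, whose Frobenius norm is at most $C\|\Omega-\Omega_0\|$. Hence
$$\operatorname{Var}R(\Omega(1))\le Cn^{-1}\,\mathbb E\|\Omega(1)-\Omega_0\|^2=o(1/n).$$
On $\mathcal E_1$ we have $\langle U,\Sigma(1)\rangle=\langle U,S\rangle$, so
$$\hat\omega_{ij}-\omega_{0,ij}=-\langle U,S-\Sigma_0\rangle+o_P(n^{-1/2}).$$
The leading term is an average of independent centered Gaussian quadratic forms, with variance bounded below and bounded fourth moments. Lyapunov's theorem completes the proof. ■

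## Appendix B. Proof of Theorem 2

We use the graph of Section 2.3 and the set $\mathcal K$ of Appendix A.

### B.1 Properties of the Construction

*Conditioning.* Up to transposition, the nonzero entries of $J$ fall into four families, at the positions $(b_i,a)$, $(w_j,a')$, $(b_i',w_j)$ and (tip, couple). Within each family, the pieces occupy disjoint rows and disjoint columns. The four norms are at most $1,1,1,\sqrt2$, so $\|J\|\le9$ and $\|\Omega_0-I\|\le10\tau$. Thus (A1) holds. Every edge has weight at least $\eta$ in absolute value, and every matrix in $\mathcal K$ has eigenvalues in $[1/2,3/2]$.

*Symmetry.* In any block, apply a map $i\mapsto\lambda i+\lambda'$ with $\chi(\lambda)=1$ to the indices of $b_i,b_i',w_i$, and move the subgraphs below the child couples accordingly. This preserves $G$ and $\Omega_0$. We use *invariant* to refer to the group generated by these maps. The group is transitive on the blocks of each level. The maps of one block are transitive on its child couples and on its cross pairs.

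*Decomposition.* A *cell* is a block, a triple, or a couple of positive level. For a block $\mathsf B$ of level $h$ with clique $Z$, write
$$\Sigma_{[\mathsf B]}=\Sigma_{\mathsf B}-\Sigma_{\mathsf BZ}\Sigma_Z^{-1}\Sigma_{Z\mathsf B}.$$
For every other cell, write $\Sigma_{[\mathsf B]}=\Sigma_{\mathsf B}$. This operation is a composition of inversions and restrictions to principal submatrices. On matrices with eigenvalues in $[2/3,2]$, it therefore preserves these bounds and is $C$-Lipschitz in both the spectral and the Frobenius norm.

The blocks, with $Z$ included at level $h$, and the triples are the maximal cliques of a chordal graph containing $G$. Its separators are the couples of positive level. The inversion formula for decomposable models (Lauritzen, 1996, Section 5.3) shows that if $\Omega\in\mathcal S_G^+$ and $\Sigma=\Omega^{-1}$, then
$$\Omega=\sum_{\text{blocks and triples }\mathsf B}\Sigma_{[\mathsf B]}^{-1}\ -\sum_{\text{couples }\mathsf B\text{ of positive level}}\Sigma_{[\mathsf B]}^{-1}\tag{14}$$
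on all entries that do not involve a clique $Z$. Each term is padded with zeros.

### B.2 Amplification

The next lemma is the main step for both lower bounds. The parameter $\rho$ describes the degrees of freedom lost to the cliques, and $u$ describes a change in the variances of the tips.

**Lemma B.1** *There are constants $r\in(0,1/(4\kappa)]$ and $C_1\ge1$, depending only on $\kappa$ and satisfying $C_1r\le1/4$, for which the following holds whenever all $q_\ell\ge r^{-2}$.*

*Let $\Omega$ be a random element of $\mathcal K$ with invariant law. Put $\Sigma=\Omega^{-1}$ and $Y=(\mathrm{Id}-P_G)(\mathbb E\Sigma-\Sigma_0)$. Suppose that for some $\rho,u,\nu\in[0,r]$, every cell $\mathsf B$ satisfies*
$$\|\mathbb E\Sigma_{[\mathsf B]}-\Sigma_{0,[\mathsf B]}-Y_{\mathsf B}-Q^{\mathsf B}\|\le\nu,\qquad\|\mathbb E(\Sigma_{[\mathsf B]}-\mathbb E\Sigma_{[\mathsf B]})^2\|\le\nu.\tag{15}$$
*Here $Q^{\mathsf B}=-\rho\Sigma_{0,[\mathsf B]}$ for a block of level $h$, $Q^{\mathsf B}=ue_ve_v^T$ for a triple with tip $v$, and $Q^{\mathsf B}=0$ otherwise. Then at the root couple,*
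$$|\mathbb E\omega_{aa'}-\omega_{0,aa'}|\ge\frac\mu2(\rho+u-4C_1\nu),\qquad\text{where }\ \mu=\prod_{\ell=1}^h\frac{\sqrt{q_\ell}}{C_1}.$$

**Proof** All implied constants depend only on $\tau$, provided $r$ is small enough. In particular, they do not depend on $r$, $h$, $M$ or the primes. Put $\nu'=\nu+r(\rho+u)$ and
$$D^{\mathsf B}=\mathbb E\Sigma_{[\mathsf B]}^{-1}-\Sigma_{0,[\mathsf B]}^{-1}.$$

By invariance, $Y$ takes a common value $y_\ell$ on the couples of level $\ell$ and a common value $z_\ell$ on the cross pairs of level $\ell$. Since the root couple is an edge, $y_0=0$. For a block of level $\ell$, let $\Pi_\ell$ and $\Lambda_\ell$ be the entries of $D^{\mathsf B}$ at its parent couple and at a child couple. Define
$$g_\ell=|\Pi_\ell|+|y_{\ell-1}|,\qquad m_\ell=|y_{\ell-1}|+q_\ell|z_\ell|+\sqrt{q_\ell}\,|y_\ell|.$$
By (14), $g_1$ is the quantity to be bounded below. We show that $g_\ell$ contracts from each level to the next, up to an error of order $\nu'$.

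*Step 1: expansion in one block.* Fix a block $\mathsf B$ of level $\ell$ and order $q=q_\ell$, and put $H=\Sigma_{0,[\mathsf B]}^{-1}$. Remove $\mathsf B$ from $G$, together with its clique if $\ell=h$. Each remaining component is attached to $\mathsf B$ through at most one couple. By the Schur complement formula, $H$ differs from $\Omega_{0,\mathsf B}$ only in the $2\times2$ principal submatrices of the parent and child couples. Hence
$$H^\circ=H-\eta(A_G)_{\mathsf B}$$
agrees with $I+\tau J_{\mathsf B}$ outside those submatrices, and $\|H-H^\circ\|\le r$.

We have $\|Y_{\mathsf B}\|_F\le2m_\ell$. Since $\Omega\in\mathcal K$, (15) also gives $\|Y_{\mathsf B}\|\le Cr$. By (11) and (15),
$$\mathbb E\Sigma_{[\mathsf B]}^{-1}=(\Sigma_{0,[\mathsf B]}+Y_{\mathsf B})^{-1}+\rho H\,1\{\ell=h\}+O(\nu')$$
in spectral norm. The first term on the right equals
$$H-HY_{\mathsf B}H+HY_{\mathsf B}(\Sigma_{0,[\mathsf B]}+Y_{\mathsf B})^{-1}Y_{\mathsf B}H.$$
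Consequently,
$$D^{\mathsf B}=-H^\circ Y_{\mathsf B}H^\circ+\rho H\,1\{\ell=h\}+F_1+F_2,\qquad\|F_1\|_F\le Crm_\ell,\quad\|F_2\|\le C\nu'.\tag{16}$$

Every matrix in (16) is invariant under the maps of the block. Such a matrix $F$ has $q$ equal entries at the child couples and $q(q-1)/2$ equal entries at the cross pairs. These entries are therefore at most $\|F\|_F/\sqrt q$ and $2\|F\|_F/q$ in absolute value, respectively. Also $\|F_2\|_F\le C\sqrt q\,\nu'$.

*Step 2: three entries of (16).* The column of $H^\circ$ at $b_i$ is supported on $\{a,b_i,b_i'\}$. Its column at $w_j$ is supported on $a'$, $w_j$ and the nodes $b'_{i'}$. Put $\alpha=H_{b_ib_i}\in[1/2,3/2]$. For a cross pair $(b_i,w_j)$, direct multiplication gives
$$(H^\circ Y_{\mathsf B}H^\circ)_{b_iw_j}=\frac{\tau^2}{q}y_{\ell-1}+\alpha z_\ell+\frac{\alpha\tau}{\sqrt q}y_\ell .$$
Similarly, at the parent couple,
$$(H^\circ Y_{\mathsf B}H^\circ)_{aa'}=\frac{\tau^2(q-1)}2z_\ell+O(|y_{\ell-1}|).$$

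A cross pair is a non-edge that lies in only one cell. By (14), both $D^{\mathsf B}$ and $H$ vanish there. Reading (16) at a cross pair, at the parent couple and at a child couple now yields
$$\tau^2y_{\ell-1}+\alpha qz_\ell+\alpha\tau\sqrt q\,y_\ell=O(rm_\ell+\sqrt q\,\nu'),\tag{17}$$
$$\Pi_\ell=-\tfrac12\tau^2(q-1)z_\ell+O(|y_{\ell-1}|+\rho+rm_\ell+\nu'),\tag{18}$$
$$\Lambda_\ell=\rho H_{b_ib_i'}1\{\ell=h\}+O(m_\ell/\sqrt q+\nu').\tag{19}$$

Since $r\sqrt q\ge1$, we have $\rho\le\sqrt q\,\nu'$. Use (18) to bound $q|z_\ell|$, and then (17) to bound $\sqrt q\,|y_\ell|$. This gives $m_\ell\le C(g_\ell+rm_\ell+\sqrt q\,\nu')$. For small $r$ the middle term can be absorbed, so
$$|y_\ell|\le m_\ell/\sqrt{q_\ell}\le C(g_\ell/\sqrt{q_\ell}+\nu').\tag{20}$$

*Step 3: passing to the next level.* For a couple $\mathsf B$ of level $\ell\ge1$, (11) and (15) give $D^{\mathsf B}=O(|y_\ell|+\nu)$. This couple is a non-edge. If $\ell<h$, (14) therefore gives
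$$\Pi_{\ell+1}+\Lambda_\ell=O(|y_\ell|+\nu).$$

If $\ell=h$, the couple $(b,b')$ lies in one block and in one triple, with tip $v$. In the block, the Schur complement formula gives $H_{bb'}=-(\tau+\eta)^2$. In the triple, column $v$ of $\Sigma_{0,[\mathsf B]}^{-1}$ agrees with that of $\Omega_0$. By (11) and (15), the triple thus has
$$D^{\mathsf B}_{bb'}=-u(\tau+\eta)^2+O(|y_h|+\nu').$$
Combining this with (14) and (19),
$$(\rho+u)(\tau+\eta)^2=O(m_h/\sqrt{q_h}+\nu').$$

Set $g_{h+1}=\rho+u$. In view of (19) and (20), both cases give
$$g_{\ell+1}\le C_1(g_\ell/\sqrt{q_\ell}+\nu'),\qquad1\le\ell\le h,$$
with $C_1\ge1$ depending only on $\tau$. Decrease $r$ so that $C_1r\le1/4$. Then $C_1/\sqrt{q_\ell}\le1/4$, and iteration gives
$$\rho+u\le g_1/\mu+2C_1\nu'\le g_1/\mu+2C_1\nu+(\rho+u)/2.\qquad■$$

### B.3 Application to the Refit

Let $n\ge C(d+\log p)$, and take $\Omega=\Omega(1)$ from Appendix A, with the radius $r$ of Lemma B.1. Its law is invariant, because the law of $\mathbf X$ is invariant and both the projection and $\Phi$ commute with the symmetries.

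Suppose first that $s=1$ is good. We verify (15). On $\mathcal E_1$ we have $P_G\Sigma=P_GS$. Each clique $Z$ is joined to its whole block, so on this event every cell satisfies
$$\Sigma_{[\mathsf B]}=S_{[\mathsf B]}+\{(\mathrm{Id}-P_G)(\Sigma-S)\}_{\mathsf B}.$$
All entries here have bounded second moments, since $0\preceq S_{[\mathsf B]}\preceq S_{\mathsf B}$. As in (12), the expectations of the two sides differ by at most $1/n$ in norm. The last term has expectation $Y_{\mathsf B}$.

For a block of level $h$, the matrix $nS_{[\mathsf B]}$ is Wishart with $n-M$ degrees of freedom and scale $\Sigma_{0,[\mathsf B]}$. For the other cells, $S_{[\mathsf B]}$ is unbiased. So the first inequality in (15) holds with $\rho=M/n$, $u=0$ and any $\nu\ge1/n$.

Each $\Sigma_{[\mathsf B]}$ has dimension at most $3q_h+2$ and is $Cn^{-1/2}$-Lipschitz in the Gaussian data. The last calculation in Lemma A.2 gives the second inequality with $\nu=C_2q_h/n$, where $C_2\ge1$ does not depend on $M$.

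Choose $M=C_3q_h$ with $C_3=\lceil8C_1C_2\rceil$. The condition on $n$ ensures $\rho,\nu\le r$, and Lemma B.1 gives
$$|\bar\Omega(1)_{aa'}-\omega_{0,aa'}|\ge\mu M/(4n).\tag{21}$$
If $s=1$ is not good, then $\|\bar\Omega(1)-\Omega_0\|>r/2$ by definition. In either case,
$$\|\bar\Omega(1)-\Omega_0\|\ge\min\{r/2,\ \mu M/(4n)\}.\tag{22}$$

**Proof of Theorem 2.** By Bertrand's postulate, choose the last prime $q_h=q_*$ between $d/\{2(C_3+7)\}$ and $d/(C_3+7)$. Then $7q_*+M\le d$ and $M\ge d/16$. For large $d_0$ we also have $q_*\ge\max\{\sqrt d,4r^{-4}\}$.

If $p/d<2r^{-2}$, take $h=1$. Otherwise put
$$h-1=\lceil\log(p/d)/\log q_*\rceil,\qquad x=(p/d)^{1/(h-1)}.$$
Then $2r^{-2}\le\min\{p/d,\sqrt{q_*}\}\le x\le q_*$. Take $q_1=\dots=q_{h-1}$ to be a prime in $[x/2,x]$.

In both cases the graph has at most $p$ nodes, and we add isolated nodes of unit variance to reach $p$. Moreover, $\prod_\ell q_\ell\ge c\,2^{-h}p$ and $h\le2+2\log p/\log d$. For a suitable $C_0$, it follows that
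$$\mu\ge c\sqrt p\,(2C_1)^{-h}\ge cL.\tag{23}$$

On the event $\mathbf X\in\mathcal A$, either $\hat\Omega\in\mathcal K$ and $\hat\Omega=\Omega(1)$, or the error of $\hat\Omega$ exceeds $r$. Hence $\|\hat\Omega-\Omega_0\|\ge\|\Omega(1)-\Omega_0\|$ on this event. Part 1 follows from (10), (22) and (23).

Under the condition of part 2, the proof of Theorem 1 shows that $s=1$ is good and that $\hat\Omega=\Omega(1)$ with probability at least $1-2e^{-t}$. Now (7) follows from (21), (23) and one-sided concentration of the $Cn^{-1/2}$-Lipschitz function $\Omega(1)_{aa'}$. ■

## Appendix C. Proof of Theorem 3

### C.1 Upper Bounds

Assume (A1), (A3) and $\epsilon_n(t)\le1$. The standard bound for sub-Gaussian sample covariance matrices (Vershynin, 2018, Sections 4.6 and 4.7) and a union bound give, with probability at least $1-e^{-t}$,
$$\max_i\|S_{N_i}-\Sigma_{0,N_i}\|\le C\epsilon_n(t).$$

The vector $(\Sigma_{0,N_i})^{-1}e_i$ is the restriction to $N_i$ of the $i$-th column of $\Omega_0$. So when $\epsilon_n(t)\le c$, each column of the nodewise refit has error at most $C\epsilon_n(t)$. The last display in the proof of Lemma A.1, applied to the transposed error matrix, gives the spectral bound $C\sqrt d\,\epsilon_n(t)$ quoted in Section 3.

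On the same event, $A=P_G(S-\Sigma_0)$ satisfies $|A|_{\rm row}\le C\epsilon_n(t)$. By (9) and Lemma A.1, whenever $s\in[0,1]$ and $\|\Phi(sA)-\Omega_0\|<r$,
$$\|\Phi(sA)-\Omega_0\|\le C\sqrt V\epsilon_n(t)\le r/2.$$
By continuity in $s$, this holds at $s=1$, and then $\Phi(A)=\hat\Omega$. This proves part 1.

### C.2 Lower Bound

*Step 1: two precision matrices with almost the same moments on $G$.* Take $G$ and $\Omega_0$ from Theorem 2. Let $T$ be the set of tips and $I_T$ its diagonal indicator matrix. Let $\delta_1\le\min\{\eta/2,\varepsilon/3\}$ be a small positive number, to be chosen depending only on $(\kappa,d,\varepsilon)$.

The matrix $\Phi(uI_T)$ is invariant. If $0\le u\le r$ and $\|\Phi(uI_T)-\Omega_0\|<r$, then (9) shows that it satisfies (15) with $\rho=\nu=0$. Lemma B.1 then gives $\|\Phi(uI_T)-\Omega_0\|\ge\mu u/2$. Since $\mu\ge4$, continuity yields some $u\le2\delta_1/\mu\le\delta_1$ for which $\Omega'=\Phi(uI_T)$ satisfies
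$$\|\Omega'-\Omega_0\|=\delta_1.$$

Since $\delta_1\le\eta/2$, the graph of $\Omega'$ is exactly $G$. Also $\|\Omega'-I\|\le9\tau+\tau r+\delta_1\le10\tau$, so (A1) holds. By (9),
$$(\Omega')^{-1}=\Sigma_0+uI_T+Y,\qquad P_GY=0,\qquad\|Y\|\le5\delta_1.\tag{24}$$

*Step 2: encoding $Y$ in signs.* Mark each node independently with probability $1/2$. Let $\mathcal I$ be the set of marked nodes with no marked neighbor, which is an independent set of $G$. Put $\beta_i=\mathbb P(i\in\mathcal I)$ and $\beta_{ij}=\mathbb P(i,j\in\mathcal I)$. Then $\beta_i\ge2^{-d-1}$, and $\beta_{ij}\ge4^{-d-1}$ for $j\notin N_i$. Moreover, $\beta_{ij}=\beta_i\beta_j$ when $\mathrm{dist}(i,j)\ge3$.

Define $R_{ij}=3Y_{ij}/(\varepsilon\beta_{ij})$ for $j\notin N_i$, and $R_{ij}=0$ otherwise. This matrix differs from $(3/\varepsilon)\operatorname{diag}(\beta_i)^{-1}Y\operatorname{diag}(\beta_i)^{-1}$ in at most $d^2$ entries per row. Hence $\|R\|\le C(d,\varepsilon)\delta_1$, which is at most $1/4$ for small $\delta_1$.

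Following the sine transform of Krivine (1979), let $\Gamma=I+(\sin(\pi R_{ij}/2))_{i,j}$. The spectral norm is submultiplicative for entrywise products, so $\|\Gamma-I\|\le\sinh(\pi/8)<1/2$. Let $\xi'$ be the vector of signs of a $\mathcal N(0,\Gamma)$ vector. The arcsine formula for Gaussian signs gives $\mathbb E\xi'\xi'^T=I+R$. Let $\xi$ be a vector of independent uniform signs. Both sign vectors are independent of $\mathcal I$.

*Step 3: the two laws.* Put
$$\Sigma_*=\frac{\Sigma_0-(\varepsilon/3)\{\operatorname{diag}(\beta_i)+I_T\}}{1-\varepsilon},$$
so that $0\prec\Sigma_*\preceq4I$. An observation is generated by drawing one of four types, where $\circ$ denotes the entrywise product.

| Type | Probability under $P$ | Value under $P$ | Probability under $P'$ | Value under $P'$ |
|---|---|---|---|---|
| 1 | $1-\varepsilon$ | $\mathcal N(0,\Sigma_*)$ | $1-\varepsilon$ | $\mathcal N(0,\Sigma_*)$ |
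| 2 | $\varepsilon/3$ | $\xi\circ1_{\mathcal I}$ | $\varepsilon/3$ | $\xi'\circ1_{\mathcal I}$ |
| 3 | $\varepsilon/3$ | $\xi\circ1_T$ | $\varepsilon/3+u$ | $\xi\circ1_T$ |
| 4 | $\varepsilon/3$ | $0$ | $\varepsilon/3-u$ | $0$ |

Both laws have mean zero. The covariance of $P$ is $\Sigma_0$, and by (24) that of $P'$ is $(\Omega')^{-1}$.

To check (A3), only $\xi'$ needs attention. Write the underlying Gaussian vector as $\zeta+\zeta'$, with independent $\zeta\sim\mathcal N(0,\Gamma-I/2)$ and $\zeta'\sim\mathcal N(0,I/2)$. Given $\zeta$, the signs are independent, and their means are odd, $(2/\sqrt\pi)$-Lipschitz functions of the $\zeta_i$. Hoeffding's lemma and Gaussian concentration give
$$\mathbb Ee^{\langle\theta,\xi'\rangle}\le\exp\{(1/2+2/\pi)\|\theta\|^2\}.$$
So every type, and hence each mixture, satisfies (A3).

*Step 4: indistinguishability.* Given the type, $P_G(xx^T)$ has the same law under $P$ and $P'$. This is clear for types 1, 3 and 4. For type 2, the set $\mathcal I$ contains no edge, so $P_G(xx^T)=\operatorname{diag}(1_{\mathcal I})$ whatever the signs.

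The $\chi^2$ divergence between the two laws of the type is $6u^2/\varepsilon$, and this bounds their Kullback–Leibler divergence. By data processing and Pinsker's inequality, the two laws of any likelihood-based estimator are within total variation distance
$$u\sqrt{3n/\varepsilon}\le\frac{2\delta_1}{\mu}\sqrt{3n/\varepsilon}\le\frac{\sqrt n}{L}.$$
The last inequality holds for small $\delta_1$, by (23).

Some entry $(i,j)$ of $\Omega'-\Omega_0$ has absolute value at least $\delta_1/(d+1)$. Put $\delta=\delta_1/(2d+2)$. No estimate is at distance less than $\delta$ from both values of this entry. The two error probabilities therefore sum to at least $1-\sqrt n/L$, which proves (8). ■

## References

A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44:2479–2506, 2016.

G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. In *Advances in Neural Information Processing Systems*, 2014.

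J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270, 1973.

K. R. Davidson and A. P. Donsig. Norms of Schur multipliers. *Illinois Journal of Mathematics*, 51:743–766, 2007.

S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

A. P. Dempster. Covariance selection. *Biometrics*, 28:157–175, 1972.

J. Fan, L. Xue, and H. Zou. Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42:819–849, 2014.

E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli*, 24:386–407, 2018.

O. Heinävaara, J. Leppä-aho, J. Corander, and A. Honkela. On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532, 2016.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31:16–30, 1979.

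C. Lam and J. Fan. Sparsistency and rates of convergence in large covariance matrix estimation. *Annals of Statistics*, 37:4254–4278, 2009.

S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: A case for nonconvex regularization. *Annals of Statistics*, 45:2455–2482, 2017.

J. Ma and G. Michailidis. Joint structural estimation of multiple graphical models. *Journal of Machine Learning Research*, 17:1–48, 2016.

Z. Meng, D. Wei, A. Wiesel, and A. O. Hero. Marginal likelihoods for distributed parameter estimation of Gaussian graphical models. *IEEE Transactions on Signal Processing*, 62:5425–5438, 2014.

S. Misra, M. Vuffray, and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. In *Conference on Learning Theory*, 2020.

A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9:2370–2390, 2015.

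J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32, 1948.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206. Springer, 1986.

P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu. Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics*, 2:494–515, 2008.

S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization*, 32:1156–1183, 2022.

C. Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. *Annals of Statistics*, 40:238–261, 2012.

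R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. Wiesel and A. O. Hero. Distributed covariance estimation in Gaussian graphical models. *IEEE Transactions on Signal Processing*, 60:211–220, 2012.

S. Zhou, P. Rütimann, M. Xu, and P. Bühlmann. High-dimensional covariance estimation based on Gaussian graphical models. *Journal of Machine Learning Research*, 12:2975–3026, 2011.
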